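\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cond}[1]{$(\mathcal{C}.#1)$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\Large\bf Infill asymptotics for logistic regression estimators for\\[2pt]
Gibbs point processes at all interaction ranges}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
Van Lieshout and Lu proved an infill central limit theorem for the logistic
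regression estimator of a log-linear Poisson intensity and asked for an
extension to Gibbs point processes. We give one that contains their theorem.
It covers sparse, short-range, long-range and mean-field interactions, and
assumes neither stationarity, mixing nor weak interaction. The information
may be random and may diverge at different, unknown rates in different
directions. For Poisson dummy points the studentised estimator is
asymptotically standard normal, even at a critical point where the estimator
itself has a non-Gaussian limit. For Strauss processes with shrinking range,
and for a mean-field model, the theorem applies exactly when consistent
estimation is possible.\\[0.1in]
\noindent{\em Keywords \& Phrases:} Georgii--Nguyen--Zessin formula, Gibbs
point process, infill asymptotics, logistic regression estimator, random
normalisation.
}
\end{quote}

\section{Introduction}

Events that are recorded in space and time often inhibit or attract each
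other. Gibbs point processes, such as the Strauss process \citep{Strauss} and
the area-interaction process \citep{BvL}, are standard models for such data.

A Gibbs model is specified through its conditional intensity, which is
commonly log-linear in covariates and interaction terms. Since the likelihood
is intractable, the parameters are mostly fitted by pseudo-likelihood
\citep{Besag} or by a logistic regression of the data points against dummy
points \citep{BCRW}. These methods can be studied by letting the window grow,
or by letting the number of points in a fixed window grow. We are concerned
with the second, infill, regime.

For this regime, \citet[Theorem~3.8]{vLL} proved asymptotic normality of the
logistic regression estimator for Poisson processes; see also
\citet{Waagepetersen}. They also treated the intensity parameters of
superpositions of independent copies of other processes, and their revised
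paper \citep{vLL2} provides consistent covariance estimators. The estimation
of a Gibbs conditional intensity is left open in the conclusion of
\citet{vLL}. For Gibbs processes on increasing domains, central limit
theorems are due to, among others, \citet{JK}, \citet{BCRW} and \citet{CL} in
the stationary case. \citet{BC} allow inhomogeneity, for a fixed finite range
and a score variance of the order of the volume.

The closest results concern discrete random fields. \citet{CJ} used a random
normalisation to avoid ergodicity for finite-range lattice fields.
\citet{Deb} obtained studentised and mixed normal limits for pseudo-likelihood
estimators under both sparse and dense interactions. He assumes that the
Hessian and the empirical score variance are of the order of the number of
sites. For Ising models, rates of consistency under weaker information were
obtained by \citet{BM} and \citet{GM}.

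Under infill, the information need not be proportional to the number of
points. Its order depends on the interaction range and on the direction in
parameter space, and it can be random. Our main result,
Theorem~\ref{t:clt}, requires no knowledge of this order. It is governed by
the smallest eigenvalue of an observable Gram matrix. For the pairwise and
finite-range models of Theorem~\ref{t:info}, it suffices that this eigenvalue
diverges, however slowly. Moreover, for Poisson dummy points, non-degeneracy
of the score variance is proved rather than assumed. The proof uses the
characteristic function method of \citet{Tikhomirov} and integration by parts
for innovations, which \citet{Torrisi} applied to normal approximation. The
new ingredient is a bound on the effect of one added point, measured in the
random metric of the Gram matrix.

Section~\ref{s:background} describes the model and the estimator.
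Section~\ref{s:main} proves consistency and asymptotic normality. In
Section~\ref{s:models} we verify the information condition and show that it
is sharp in two families of models. Section~\ref{s:conclusion} concludes.

\section{Background and notation}\label{s:background}

Let $W\times T\subset\R^2\times\R$ be bounded, open and non-empty; all spatial
integrals are over this set. A configuration $\bx$ is a finite subset of
$W\times T$. For a function $\Phi$ of configurations, put
$\Delta_u\Phi(\bx)=\Phi(\bx\cup\{u\})-\Phi(\bx)$. A \emph{field} is a
measurable function $f(v,\bx)$, on which $\Delta_u$ acts through the second
argument. It is \emph{reduced} if $f(v,\bx)=f(v,\bx\setminus\{v\})$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm
and $\preceq$ for the order of symmetric matrices. The Cholesky factor
$\ch(Y)$ of a positive definite matrix $Y$ is the lower triangular matrix with
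positive diagonal such that $Y=\ch(Y)\ch(Y)^\top$. If $L$ is such a triangular
matrix, then
\begin{equation}\label{e:chol}
\ch(LYL^\top)=L\ch(Y).
\end{equation}

\subsection{Parametric conditional intensity function}

For each $n$, let $t_n$ be a measurable $\R^m$-valued function of
configurations. The point process $X_n$ has density proportional to
$\exp(\theta_0^\top t_n(\bx))$ with respect to the Poisson process with
intensity function $nb$. Its conditional intensity is the value at
$\theta=\theta_0$ of
\[
\lambda_n(u,\bx;\theta)=n\,b(u)\exp\big(\theta^\top z_n(u,\bx)\big),\qquad
z_n(u,\bx)=t_n(\bx\cup\{u\})-t_n(\bx\setminus\{u\}).
\]
The field $z_n$ is reduced, and $\Delta_vz_n(u,\bx)=\Delta_uz_n(v,\bx)$ for
$u,v\notin\bx$.

\subsection{Infill asymptotic regime}

We observe one realisation of $X_n$ and let $n\to\infty$, with $W\times T$,
$b$, $m$ and $\theta_0$ fixed. As in \citet{vLL}, the dummy process is
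$D_n=E_1\cup\dots\cup E_n$. The $E_i$ are independent copies of a point
process with integrable intensity function $\rho>0$ and pair correlation
function $g$. If $t_n(\bx)=\sum_{x\in\bx}z(x)$, then $X_n$ is a superposition
of $n$ independent Poisson processes, which is their regime. The dependence of
$t_n$ on $n$ allows the range and the strength of an interaction to be scaled.

We often omit the index $n$, and an omitted configuration argument is $X=X_n$.
Define the measures
\[
\nu(du)=n\rho(u)\,du,\qquad M=\nu+\text{counting measure of }X .
\]

\subsection{Logistic regression estimation}

Put $p_\theta=\lambda_n/(\lambda_n+n\rho)$ and $q_\theta=1-p_\theta$, and write
$p,q$ when $\theta=\theta_0$. The estimator $\widehat\theta_n$ of \citet{BCRW}
maximises over $\R^m$ the concave function
\[
l_n(\theta)=\sum_{x\in X}\log p_\theta(x)+\sum_{x\in D}\log q_\theta(x).
\]
Its gradient and its negative Hessian are
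\[
s_n(\theta)=\sum_{x\in X}(q_\theta z)(x)-\sum_{x\in D}(p_\theta z)(x),\qquad
H_n(\theta)=\sum_{x\in X\cup D}(p_\theta q_\theta zz^\top)(x).
\]
The conditional mean of the score given $X$ is
$S_n(\theta)=\sum_{x\in X}(q_\theta z)(x)-\int p_\theta z\,d\nu$. The limit
theorem involves the following matrices, all computable from $X$:
\begin{align*}
U_n(\theta)&=\int p_\theta zz^\top d\nu,\qquad
V_n^X(\theta)=\int (p_\theta z)(u)\,\big(\Delta_uS_n(\theta)\big)^\top\nu(du),\\
V_n^D(\theta)&=\int p_\theta^2zz^\top d\nu+\frac1n\iint
(p_\theta z)(u)(p_\theta z)(v)^\top(g(u,v)-1)\,\nu(du)\nu(dv),\\
V_n(\theta)&=\tfrac12\big(V_n^X(\theta)+V_n^X(\theta)^\top\big)+V_n^D(\theta).
\end{align*}
Here $\theta$ is held fixed in $\Delta_u$. An omitted parameter argument is
$\theta_0$. By the Campbell--Mecke theorem, $V^D$ is the conditional
covariance matrix of $s_n(\theta_0)$ given $X$.

Note that $p_\theta=\varsigma(\theta^\top z+\log(b/\rho))$, where $\varsigma$
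is the logistic function. Since $|\varsigma'|,|\varsigma''|\le1$,
\begin{equation}\label{e:logistic}
|\varsigma(x+e_1+e_2+e_3)-\varsigma(x+e_1)-\varsigma(x+e_2)+\varsigma(x)|
\le|e_1e_2|+|e_3|.
\end{equation}

\subsection{Innovations}

The innovation \citep[cf.][]{BMP} associated with a reduced field $f$ is
\[
\delta(f)=\sum_{x\in X}(qf)(x)-\int pf\,d\nu=\sum_{x\in X}f(x)-\int pf\,dM .
\]
Thus $S=\delta(z)$. The Georgii--Nguyen--Zessin formula \citep{NZ} states that
$\E\sum_{x\in X}f(x,X\setminus\{x\})=\E\int f(u,X)\lambda_n(u,X;\theta_0)\,du$
for every field $f\ge0$. Because $q\lambda_n\,du=p\,d\nu$, it yields
\begin{equation}\label{e:ibp}
\E\{\Phi\,\delta(f)\}=\E\int (pf)(u)\,\Delta_u\Phi\;\nu(du).
\end{equation}
We only use (\ref{e:ibp}) when $\Phi$ and $f$ are bounded, for fixed $n$, by a
polynomial in the number of points. Under our conditions this number has all
moments, so integrability is not an issue.

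For reduced $f$ and $u\notin X$ we have
$\Delta_u\int f\,dM=f(u)+\int\Delta_uf\,dM$. The product rule then gives
\begin{equation}\label{e:comm}
\Delta_u\delta(f)=(qf)(u)+\delta(\Delta_uf)-\int(f+\Delta_uf)\,\Delta_up\;dM .
\end{equation}

\section{Infill asymptotics for Gibbs point processes}\label{s:main}

We collect the conditions first. The constant $K\ge1$ is arbitrary but does
not depend on $n$.

\begin{description}
\item[\cond1] $D_n$ is independent of $X_n$, and $g\le K$.

\item[\cond2] $K^{-1}\le b/\rho\le K$, and $\theta_0^\top z_n(u,\bx)\le K$ for
all $u,\bx$.

\item[\cond3] There is a symmetric measurable kernel $a_n$ with
$0\le a_n\le K$ and $\sup_u\int a_n(u,v)\,\nu(dv)\le K$ such that, for all
$\bx$ and all distinct $u,v,w$,
\[
|z_n(u,\emptyset)|\le K,\quad |\Delta_vz_n(u,\bx)|\le a_n(u,v),\quad
|\Delta_v\Delta_wz_n(u,\bx)|\le Ka_n(u,v)a_n(u,w).
\]

\item[\cond4] Let $\mu_n$ be the smallest eigenvalue of the Gram matrix
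$\Gamma_n=\int zz^\top dM$, and let $h_n=\iint a_n^2\,d\nu\,d\nu$. Then
$\mu_n\to\infty$ in probability and $h_n/\mu_n=O_P(1)$.

\item[\cond5] $\Var\{\sum_{x\in E_1}f(x)\}\ge K^{-1}\int f(u)^2\rho(u)\,du$ for
every bounded measurable function $f$.
\end{description}

The second part of \cond2 is local stability. Condition \cond3 bounds the
total interaction of a point with a typical pattern. The bound need not be
small, so phase transitions are allowed, and $z_n$ need not be bounded. We set
$a_n(u,u)=0$, and note that $h_n=O(n)$. The information condition \cond4 is
studied in Section~\ref{s:models}. Condition \cond5 holds for Poisson dummy
points and is only used for studentisation.

By \cond2, $\lambda_n(u,\bx;\theta_0)\le K'n\rho(u)$ with $K'=Ke^K$. Hence
\begin{equation}\label{e:gnz}
\E\int f\,dM\le(1+K')\,\E\int f\,d\nu\qquad\text{for reduced }f\ge0 .
\end{equation}
A finite point process whose conditional intensity is bounded by the intensity
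of a Poisson process is stochastically dominated by that process \citep{GK}.
We may therefore assume $X\subset X^*$, where $X^*$ is Poisson with intensity
measure $K'\nu$. Finally, \cond1 and the Cauchy--Schwarz inequality give, for
deterministic $f$ and a constant $C$,
\begin{equation}\label{e:varD}
\Var\Big\{\sum_{x\in D}f(x)\Big\}\le C\int f^2d\nu .
\end{equation}

\subsection{The effect of adding a point}\label{s:add}

In this subsection, $\ell=\ell_n\ge1$ is any deterministic sequence with
$h_n=O(\ell_n)$ and $\ell_n=O(n)$. Constants $C,c>0$ never depend on $n$. Put
\[
G=\Gamma+\ell I,\qquad L=\ch(G),\qquad F=L^{-1}S .
\]
For a vector $y$ and a matrix $Y$, define
\[
|y|_*=\ell^{1/2}|L^{-1}y|\le|y|,\qquad \bar Y=L^{-1}YL^{-\top},\qquad
\|Y\|_*=\ell\,\|\bar Y\| .
\]
In the starred norms, $L$ is always evaluated at $X$. Note that
$\|y_1y_2^\top\|_*=|y_1|_*|y_2|_*$. Let $Af(u)=\int a(u,v)f(v)\,M(dv)$ and
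consider the fields
\[
N=1+A1,\qquad N_2(u)=\int a(u,v)^2M(dv),\qquad
\eta(u)=|\delta(\Delta_uz)|,\qquad\zeta=|z|_* .
\]
By \cond3, each of $|z|,\zeta,\eta,N_2$ is at most $KN$. For every
realisation,
\begin{equation}\label{e:leverage}
\int\zeta^2dM=\ell\tr(G^{-1}\Gamma)\le m\ell .
\end{equation}
Set $\Lambda_0=2(1+K+KK')$ and $N_+=N1\{N>\Lambda_0\}$. Let $\cB$ be the class
of sequences of fields $f\ge0$ such that
\[
\E\int f^k\,dM\le C_k\,\ell\qquad\text{for all $n$ and all integers }k\ge2 .
\]

\begin{lemma}\label{l:class}
Assume \cond2--\cond3.
\begin{itemize}
\item[(i)] For every integer $k\ge1$, the expectations of $\int N_+^k\,dM$,
$\int N_2\,dM$ and $\int\eta^2dM$ are at most $C_kh_n$.
\item[(ii)] The class $\cB$ contains $N_+,N_2,\eta,\zeta$ and the constant
$(\ell/n)^{1/2}$. It is closed under sums, products, multiplication by $N$
and application of $A$.
\end{itemize}
\end{lemma}

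\begin{proof}
(i) Fix $w$ and put $\alpha=a(w,\cdot)$ and $J=\sum_{x\in X^*}\alpha(x)$. Then
$\E J\le KK'$. The cumulant of $J$ of order $j\ge2$ is at most
$K'K^{j-2}\int\alpha^2d\nu$, and $\int\alpha^2d\nu\le K^2$. Hence
$\E(J-\E J)^{2k}\le C_k\int\alpha^2d\nu$. If $N(w)>\Lambda_0$, then
$1\le N(w)\le2(J-\E J)$. So $\E N_+(w)^k\le C_k\int\alpha^2d\nu$. Integrating
over $w$ and using (\ref{e:gnz}) gives the first bound. The second follows by
applying (\ref{e:gnz}) twice.

Let $f$ be a component of $\Delta_wz$. Then $|f|\le\alpha$ for every
configuration, and $|\Delta_uf(v)|\le K\alpha(v)a(u,v)$ for $u\ne w$. Also
$|\Delta_up(v)|\le Ca(u,v)$. Apply (\ref{e:ibp}) with $\Phi=\delta(f)$, insert
(\ref{e:comm}), and apply (\ref{e:ibp}) again to the middle term. This gives
\begin{align*}
\E\,\delta(f)^2&=\E\int pqf^2d\nu
+\E\iint p(v)\,\Delta_uf(v)\,\Delta_v(pf)(u)\,\nu(dv)\nu(du)\\
&\quad-\E\iint(pf)(u)\,(f+\Delta_uf)(v)\,\Delta_up(v)\,M(dv)\nu(du)\\
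&\le\int\alpha^2d\nu+C\iint\alpha(u)\alpha(v)a(u,v)\,\nu(du)\nu(dv)
\le C\int\alpha^2d\nu .
\end{align*}
Integration over $w$ gives the third bound, since $\eta$ vanishes on $X$.

(ii) By (i), $N_+\in\cB$. If $f\le KN$, then $f^k\le C_k(f^j+N_+^k)$ for
$j\in\{1,2\}$ and $k\ge2$. With (i) and (\ref{e:leverage}), this gives
$N_2,\eta,\zeta\in\cB$. For the constant, use $\E\int dM\le Cn$ and
$\ell=O(n)$. Closure under sums is clear. Products are handled by
$(f_1f_2)^k\le f_1^{2k}+f_2^{2k}$, and multiplication by $N$ by
$N\le\Lambda_0+N_+$. Finally, H\"older's inequality gives
$(Af)^k\le N^{k-1}A(f^k)$. Using the symmetry of $a$ and
$N_+(u)^{k-1}f(v)^k\le N_+(u)^{2k-2}+f(v)^{2k}$, we get
\[
\int(Af)^kdM\le\int\big(\Lambda_0^{k-1}Nf^k+N_+^{2k-1}+Nf^{2k}\big)\,dM .
\]
For $f\in\cB$ the right-hand side has expectation $O(\ell)$.
\end{proof}

From now on, $\beta$ denotes a member of $\cB$ that may change from one
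occurrence to the next. By Lemma~\ref{l:class}, the fields $N$, $N^2$, $AN$
and $A(1+\beta)$ are all bounded by $C+\beta$. Moreover,
\begin{equation}\label{e:square}
\int a(u,v)^2(1+\beta(v))\,M(dv)\le N_2(u)+KA\beta(u),
\end{equation}
and the right-hand side belongs to $\cB$. By (\ref{e:leverage}) and two
applications of the Cauchy--Schwarz inequality, every random variable $\Phi$
satisfies
\begin{equation}\label{e:basic}
\E\Big\{|\Phi|\int\zeta\beta\,d\nu\Big\}\le C\ell\,(\E|\Phi|^2)^{1/2}.
\end{equation}

The next lemma shows that the normalised matrices change by order $1/\ell$
when a point is added, whereas $F$ changes by order $\ell^{-1/2}$. Put
$R=\delta(pzz^\top)$.

\begin{lemma}\label{l:add}
Assume \cond1--\cond3. For $u\notin X$, define $Q_u$ by
$L(X\cup\{u\})^{-1}=(I+Q_u)L^{-1}$. Then, for $Y\in\{U,R,V^X,V^D\}$,
\begin{gather}
|\Delta_uS|_*\le\beta(u),\qquad\|Q_u\|\le\beta(u)/\ell,\label{e:add1}\\
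|\Delta_uF-L^{-1}\Delta_uS|\le\beta(u)(1+|F|)/\ell,\qquad
\|\Delta_u(\bar Y)\|\le\beta(u)(1+\|\bar Y\|)/\ell.\label{e:add2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\xi(u)=|\Delta_uS|_*$. By (\ref{e:comm}),
$\xi\le\zeta+\eta+C(A\zeta+N_2)$, so $\xi\in\cB$. We claim that
\begin{equation}\label{e:claim}
\|\Delta_uY\|_*\le\beta(u)\qquad\text{for }Y\in\{G,U,R,V^D,V^X\}.
\end{equation}

Firstly, for $\omega\in\{1,p,p^2,pq\}$,
\[
\|\Delta_u(\omega zz^\top)(v)\|_*\le Ca(u,v)\big(\zeta(v)+\zeta(v)^2+a(u,v)\big).
\]
So adding $u$ changes the $\nu$-integral of $\omega zz^\top$, and its sum over
$X$, by at most $\zeta^2+C(A\zeta+A(\zeta^2)+N_2)$, evaluated at $u$, in the
starred norm. This settles $G$, $U$, $R$ and the first term of $V^D$.

Secondly, $|\Delta_u(pz)(v)|_*\le Ca(u,v)(1+\zeta(v))$, and
$n^{-1}\int\zeta\,d\nu\le C(\ell/n)^{1/2}$ by (\ref{e:leverage}). The second
term of $V^D$ therefore changes by at most
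\[
C(\ell/n)^{1/2}A(1+\zeta)+Cn^{-1}\big(A(1+\zeta)\big)^2 .
\]
This field is in $\cB$, because $n^{-1}\le(\ell/n)^{1/2}\in\cB$.

Thirdly, the product rule gives
\begin{equation}\label{e:VX}
\|\Delta_uV^X\|_*\le CA\big((1+\zeta)\xi\big)(u)
+\int\big(\zeta(v)+a(u,v)\big)\,|\Delta_u\Delta_vS|\,\nu(dv),
\end{equation}
where, for $v\notin X\cup\{u\}$,
\[
\Delta_u\Delta_vS=\Delta_u(qz)(v)+\Delta_v(qz)(u)
+\sum_{x\in X}\Delta_u\Delta_v(qz)(x)-\int\Delta_u\Delta_v(pz)\,d\nu .
\]
By \cond3 and (\ref{e:logistic}), $|\Delta_u\Delta_vp(w)|\le Ca(u,w)a(v,w)$.
Hence the second differences of $pz$ and $qz$ at $w$ are at most
$CN(w)a(u,w)a(v,w)$ in norm. It follows that
$|\Delta_u\Delta_vS|\le Ck(u,v)$, where
\[
k(u,v)=a(u,v)\big(N(u)+N(v)\big)+\int a(u,w)a(v,w)N(w)\,M(dw).
\]
Now $\int\zeta(v)k(\cdot,v)\,M(dv)=NA\zeta+A(N\zeta)+A(NA\zeta)\in\cB$. Using
$a(u,v)a(u,w)\le a(u,v)^2+a(u,w)^2$, we also find
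\[
\int a(u,v)k(u,v)\,M(dv)\le(NN_2)(u)+\int a(u,v)^2\,(N+AN+N^2)(v)\,M(dv),
\]
which is in $\cB$ by (\ref{e:square}). With (\ref{e:VX}), this proves
(\ref{e:claim}).

Let $\gamma_u=L^{-1}(\Delta_uG)L^{-\top}$, so that
$\|\gamma_u\|\le\beta(u)/\ell$. By (\ref{e:chol}),
$I+Q_u=\ch(I+\gamma_u)^{-1}$. If $\|\gamma_u\|\le1/2$, then
$\|Q_u\|\le C\|\gamma_u\|$ because the Cholesky map is smooth. For the other
case, note that every unit vector $y$ satisfies
$(y^\top z(v,X))^2\le2(y^\top z(v,X\cup\{u\}))^2+2a(u,v)^2$. Integrating with
respect to $M$ and using $\ell\ge1$, we get
$G\preceq(2+2N_2(u))\,G(X\cup\{u\})$. Thus $\|I+Q_u\|^2\le m(2+2N_2(u))$. In
both cases, $\|Q_u\|\le C(1+N_2(u))\|\gamma_u\|$, which completes
(\ref{e:add1}). Finally, (\ref{e:add2}) follows from (\ref{e:add1}),
(\ref{e:claim}) and the identities
\begin{align*}
F(X\cup\{u\})&=(I+Q_u)(F+L^{-1}\Delta_uS),\\
\bar Y(X\cup\{u\})&=(I+Q_u)\big(\bar Y+L^{-1}(\Delta_uY)L^{-\top}\big)(I+Q_u)^\top.
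\qedhere
\end{align*}
\end{proof}

\subsection{Consistency}

Under \cond4 there are numbers $1\le k_n\le n$ with $k_n\to\infty$ and
$\PP(\mu_n\ge k_n)\to1$. In the rest of Section~\ref{s:main} we take
$\ell_n=\max(h_n,k_n)$. This choice is admissible in Section~\ref{s:add}, and
\begin{equation}\label{e:ell}
\ell_n\to\infty,\qquad\ell_n/\mu_n=O_P(1).
\end{equation}
Write $\cY=(\bar U,\bar V^X,\bar V^D)$ and
$\Theta_r=\{\theta_0+L^{-\top}\vartheta:|\vartheta|\le r\}$. For
$\theta\in\Theta_r$,
\begin{equation}\label{e:local}
|\theta-\theta_0|\le r\ell^{-1/2},\qquad
|(\theta-\theta_0)^\top z|\le r\ell^{-1/2}\zeta .
\end{equation}
We first bound the score and then the Hessian.

\begin{lemma}\label{l:tight}
Assume \cond1--\cond4. Then $\cY$, $F$ and $L^{-1}s_n(\theta_0)$ have bounded
second moments.
\end{lemma}

\begin{proof}
By (\ref{e:leverage}) and (\ref{e:varD}), $\bar U$ and $\bar V^D$ are bounded.
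Also $\|\bar V^X\|\le\ell^{-1}\int\zeta\beta\,d\nu$, so
$\E\|\bar V^X\|^2\le m\ell^{-1}\E\int\beta^2d\nu\le C$.

For a vector-valued functional $\Phi$, apply (\ref{e:ibp}) to the components
of $L^{-\top}\Phi$ and $z$. This gives
\begin{equation}\label{e:ibpF}
\E\{\Phi^\top F\}=\E\int p(u)\,(L^{-1}z(u))^\top
\big[(I+Q_u)^\top\Phi(X\cup\{u\})-\Phi\big]\,\nu(du).
\end{equation}
For $\Phi=F$, the bracket has norm at most $\ell^{-1/2}\beta(u)(1+|F|)$ by
Lemma~\ref{l:add}. So (\ref{e:basic}) gives
$\E|F|^2\le C(1+(\E|F|^2)^{1/2})$, and $\E|F|^2$ is bounded. Lastly,
$\E|L^{-1}s_n(\theta_0)-F|^2=\E\tr\bar V^D\le C$.
\end{proof}

\begin{lemma}\label{l:hessian}
Assume \cond1--\cond4. For every $r>0$,
\[
\sup_{\theta\in\Theta_r}\|\bar H(\theta)-\bar U\|=O_P(\ell^{-1/2}).
\]
Moreover, $U'=\int p^2zz^\top d\nu$ satisfies $U'\preceq U$, and the smallest
eigenvalue of $\bar U'$ is bounded away from zero in probability.
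\end{lemma}

\begin{proof}
We have $H(\theta_0)-U=R+R'$, where
$R'=\sum_{x\in D}(pqzz^\top)(x)-\int pqzz^\top d\nu$. By (\ref{e:varD}),
$\E\|\bar R'\|^2\le C\ell^{-2}\E\int\zeta^4d\nu\le C/\ell$. The matrix $\bar R$
is bounded by (\ref{e:leverage}). Hence (\ref{e:ibp}) and Lemma~\ref{l:add}
give
\[
\E\|\bar R\|^2=\E\tr(L^{-\top}\bar RL^{-1}R)
=\E\int p^2\,z^\top\Delta_u(L^{-\top}\bar RL^{-1})\,z\;\nu(du)
\le\ell^{-2}\,\E\int\zeta^2\beta\,d\nu\le\frac C\ell .
\]
By (\ref{e:local}),
$\|\bar H(\theta)-\bar H(\theta_0)\|\le r\ell^{-3/2}\sum_{x\in X\cup D}\zeta(x)^3$
on $\Theta_r$. This bound has mean $O(\ell^{-1/2})$, which proves the first
claim.

Let $\Lambda\ge\Lambda_0$. By \cond2 there is a $c_\Lambda>0$ such that
$p^2\ge c_\Lambda$ and $pq\ge c_\Lambda$ wherever $N\le\Lambda$. Since
$\sum_{x\in X}(pqzz^\top)(x)=U'+R$,
\[
\Gamma\preceq c_\Lambda^{-1}(2U'+R)+\Big(K^2\Lambda^{-1}\int N_+^3\,dM\Big)I .
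\]
Fix $\epsilon>0$. By (\ref{e:ell}), there is a $\kappa>0$ such that
$\PP(\mu_n\ge\kappa\ell)\ge1-\epsilon$ for large $n$. By
Lemma~\ref{l:class}(i), we can then choose $\Lambda$ such that the coefficient
of $I$ is at most $\kappa\ell/2$ with probability at least $1-\epsilon$. On
both events,
$G\preceq(1+\kappa^{-1})\Gamma\preceq2(1+\kappa^{-1})c_\Lambda^{-1}(2U'+R)$.
As $\bar G=I$ and $\bar R=o_P(1)$, the last claim follows.
\end{proof}

\begin{theorem}\label{t:cons}
Assume \cond1--\cond4. With probability tending to one, $l_n$ has a unique
maximiser $\widehat\theta_n$. It satisfies
\begin{equation}\label{e:linear}
L^\top(\widehat\theta_n-\theta_0)=\bar U^{-1}L^{-1}s_n(\theta_0)+o_P(1)=O_P(1).
\end{equation}
In particular,
$(\widehat\theta_n-\theta_0)^\top\Gamma_n(\widehat\theta_n-\theta_0)=O_P(1)$
and $|\widehat\theta_n-\theta_0|=O_P(\mu_n^{-1/2})=o_P(1)$.
\end{theorem}

\begin{proof}
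By Lemma~\ref{l:hessian}, uniformly in $|\vartheta|\le r$,
\[
l_n(\theta_0+L^{-\top}\vartheta)-l_n(\theta_0)
=\vartheta^\top L^{-1}s_n(\theta_0)-\tfrac12\vartheta^\top\bar U\vartheta+o_P(1).
\]
Given $\epsilon>0$, Lemmas~\ref{l:tight} and \ref{l:hessian} provide an $r$
such that the following holds with probability at least $1-\epsilon$ for large
$n$: the expression above is negative on $|\vartheta|=r$, and $H$ is positive
definite on $\Theta_r$. By concavity, $l_n$ then has a unique maximiser, which
lies inside $\Theta_r$. Integrating $H$ along the segment from $\theta_0$ to
$\widehat\theta_n$ gives
$L^{-1}s_n(\theta_0)=(\bar U+o_P(1))L^\top(\widehat\theta_n-\theta_0)$, which
is (\ref{e:linear}). The remaining claims follow from
$\mu_nI\preceq\Gamma\preceq LL^\top$.
\end{proof}

\subsection{Asymptotic normality}

The matrices in $\cY$ need not converge to constants. We therefore determine
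the law of the score jointly with $\cY$, first for the data and then for the
dummy points.

\begin{lemma}\label{l:data}
Assume \cond1--\cond4. For every $y\in\R^m$ and every Lipschitz function
$\chi$ with compact support,
\[
\E\big\{\chi(\cY)\,e^{iy^\top F}\big\}
=\E\big\{\chi(\cY)\,e^{-y^\top\bar V^Xy/2}\big\}+O(\ell^{-1/2}).
\]
\end{lemma}

\begin{proof}
Put $\sigma=y^\top\bar V^Xy$. For $\tau\in[0,1]$, let
\[
\psi_\tau=\chi(\cY)\,e^{(\tau^2-1)\sigma/2},\qquad
\Phi_\tau=\psi_\tau\,e^{i\tau y^\top F}.
\]
Then $\psi_\tau$ is a bounded Lipschitz function of $\cY$, uniformly in
$\tau$. Lemma~\ref{l:add} and the inequality $|e^{ix}-1-ix|\le x^2/2$ give
\[
\big|(I+Q_u)^\top y\,\Phi_\tau(X\cup\{u\})-y\,\Phi_\tau
-i\tau\,y\,\Phi_\tau\,y^\top L^{-1}\Delta_uS\big|
\le\beta(u)\,(1+|F|+\|\cY\|)/\ell .
\]
Insert this in (\ref{e:ibpF}) with $\Phi=y\Phi_\tau$. By the definition of
$V^X$,
\[
\big|\E\{\Phi_\tau\,y^\top F\}-i\tau\,\E\{\Phi_\tau\sigma\}\big|
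\le\ell^{-3/2}\,\E\Big\{(1+|F|+\|\cY\|)\int\zeta\beta\,d\nu\Big\}
\le C\ell^{-1/2},
\]
where the last step uses (\ref{e:basic}) and Lemma~\ref{l:tight}. Hence
$\frac{d}{d\tau}\E\Phi_\tau=\E\{\Phi_\tau(\tau\sigma+iy^\top F)\}$ is
$O(\ell^{-1/2})$ uniformly in $\tau$. Integrate over $[0,1]$.
\end{proof}

\begin{lemma}\label{l:dummy}
Assume \cond1--\cond4. For every $y\in\R^m$, as $n\to\infty$,
\[
\E\Big|\E\big\{e^{iy^\top(L^{-1}s_n(\theta_0)-F)}\,\big|\,X\big\}
-e^{-y^\top\bar V^Dy/2}\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Write $\E_X$ for the conditional expectation given $X$. Put
$f=-p\,y^\top L^{-1}z$ and $J_i=\sum_{x\in E_i}f(x)$. Then
$y^\top(L^{-1}s_n(\theta_0)-F)=\sum_{i\le n}(J_i-\E_XJ_i)$. Given $X$, the
terms are independent and identically distributed, with total variance
$y^\top\bar V^Dy\le C$. Let $\varphi(x)=\min(x^2,|x|^3)$. By the usual
expansion of the characteristic function, the modulus in the lemma is at most
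$n\E_X\varphi(J_1-\E_XJ_1)+C/n$.

We have $\int f^2d\nu\le C$, and so $|\E_XJ_1|\le Cn^{-1/2}$. For $\kappa>0$,
let $f_\kappa=|f|1\{|f|>\kappa n^{-1/2}\}$. Then
$\int f_\kappa\rho\,du\le C\kappa^{-1}n^{-1/2}$. Numbers
$x_1\ge x_2\ge\dots\ge0$ satisfy $(\sum_{j\ge2}x_j)^2\le\sum_{j\ne k}x_jx_k$.
Therefore, if $n_E$ is the number of points of $E_1$,
\[
|J_1|\le\kappa n^{-1/2}n_E+\max_{x\in E_1}|f(x)|
+\Big(\sum_{x,x'\in E_1,\,x\ne x'}f_\kappa(x)f_\kappa(x')\Big)^{1/2}.
\]
Since $\varphi(4x)\le64\varphi(x)$ and $g\le K$, it follows that
\[
n\E_X\varphi(J_1-\E_XJ_1)\le C\Big(\E\min(\kappa^2n_E^2,\kappa^3n_E^3n^{-1/2})
+\int|f|^3d\nu+\kappa^{-2}+n^{-1/2}\Big).
\]
The first term tends to zero by dominated convergence, as $\E n_E^2<\infty$.
The second has mean $O(\ell^{-1/2})$, as $\zeta\in\cB$. Let $n\to\infty$ and
then $\kappa\to\infty$.
\end{proof}

The last lemma allows us to replace $\theta_0$ by its estimator.

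\begin{lemma}\label{l:plug}
Assume \cond1--\cond4. For $Y\in\{U,V^X,V^D\}$ and every $r>0$,
\[
\sup_{\theta\in\Theta_r}\|\bar Y(\theta)-\bar Y(\theta_0)\|=O_P(\ell^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\pi=p_\theta-p$. By (\ref{e:logistic}) and (\ref{e:local}), uniformly on
$\Theta_r$,
\[
|\pi(v)|\le C\ell^{-1/2}\zeta(v),\qquad
|\Delta_u\pi(v)|\le C\ell^{-1/2}a(u,v)(1+\zeta(v)).
\]
Since $S(\theta)-S=-\int\pi z\,dM$, these bounds and (\ref{e:square}) give
\[
|\Delta_u(S(\theta)-S)|_*\le(|\pi|\zeta)(u)
+\int\big\{|\pi|\,a(u,\cdot)+(\zeta+a(u,\cdot))\,|\Delta_u\pi|\big\}\,dM
\le\ell^{-1/2}\beta(u),
\]
with $\beta$ independent of $\theta$. So $\bar U$, $\bar V^X$ and the first
term of $\bar V^D$ change by at most $\ell^{-3/2}\int\zeta\beta\,d\nu$. By the
Cauchy--Schwarz inequality and (\ref{e:leverage}), the second term of
$\bar V^D$ changes by at most
\[
\frac{C}{n\ell}\int\zeta\,d\nu\int|\pi|\zeta\,d\nu
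\le\frac C\ell\Big(\int\zeta^4d\nu\Big)^{1/2}.
\]
Both bounds have mean $O(\ell^{-1/2})$.
\end{proof}

We can now prove the main result. Let $Z$ be a standard normal vector in
$\R^m$.

\begin{theorem}\label{t:clt}
Assume \cond1--\cond4.
\begin{itemize}
\item[(i)] With probability tending to one, $U_n$ is positive definite. The
sequence $\Sigma_n=\ch(U_n)^{-1}V_n\ch(U_n)^{-\top}$ is tight. If $\Sigma_n$
converges in distribution to $\Sigma$ along a subsequence, then $\Sigma$ is
almost surely positive semi-definite and, along that subsequence,
\[
\big(\ch(U_n)^\top(\widehat\theta_n-\theta_0),\ \Sigma_n\big)
\xrightarrow{d}\big(\Sigma^{1/2}Z,\ \Sigma\big),
\]
with $Z$ independent of $\Sigma$.
\item[(ii)] Assume also \cond5. With probability tending to one,
$\widehat\Omega_n=U_n(\widehat\theta_n)^{-1}V_n(\widehat\theta_n)
U_n(\widehat\theta_n)^{-1}$ is well defined and positive definite. Along the
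full sequence,
\[
\ch(\widehat\Omega_n^{-1})^\top(\widehat\theta_n-\theta_0)\xrightarrow{d}Z,
\qquad
\frac{y^\top(\widehat\theta_n-\theta_0)}{(y^\top\widehat\Omega_ny)^{1/2}}
\xrightarrow{d}\mathcal N(0,1)\quad\text{for every }y\ne0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:tight}, every subsequence has a further subsequence along
which $(L^{-1}s_n(\theta_0),F,\cY)$ converges in distribution. Denote the limit
by $(s_\infty,F_\infty,\cY_\infty)$, where
$\cY_\infty=(U_\infty,V^X_\infty,V^D_\infty)$, and let $V_\infty$ be the
corresponding limit of $\bar V$. By Lemma~\ref{l:hessian}, $U_\infty$ is almost
surely positive definite.

Lemma~\ref{l:data} shows that
$\E\{e^{iy^\top F_\infty}\mid\cY_\infty\}=\exp(-y^\top V^X_\infty y/2)$. The
left-hand side has modulus at most one. So, almost surely,
$y^\top V^X_\infty y\ge0$ for all rational $y$, and therefore
\begin{equation}\label{e:positive}
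V_\infty\succeq V^D_\infty\succeq0 .
\end{equation}
Next, apply Lemma~\ref{l:dummy}, and then Lemma~\ref{l:data} with
$\chi(\cY)\exp(-y^\top\bar V^Dy/2)$ in place of $\chi(\cY)$. This gives
$\E\{e^{iy^\top s_\infty}\mid\cY_\infty\}=\exp(-y^\top V_\infty y/2)$. By
(\ref{e:linear}), $\widehat\vartheta=L^\top(\widehat\theta_n-\theta_0)$ thus
converges jointly with $\cY$. Given $\cY_\infty$, its limit has the law
$\mathcal N(0,U_\infty^{-1}V_\infty U_\infty^{-1})$. By (\ref{e:chol}),
\[
\ch(U_n)^\top(\widehat\theta_n-\theta_0)=\ch(\bar U)^\top\widehat\vartheta,
\qquad\Sigma_n=\ch(\bar U)^{-1}\bar V\ch(\bar U)^{-\top},
\]
and (i) follows from the continuous mapping theorem.

Under \cond5 we have $V^D\succeq K^{-1}U'$. So $V_\infty$ is almost surely
positive definite, by Lemma~\ref{l:hessian} and (\ref{e:positive}). By
Theorem~\ref{t:cons}, Lemma~\ref{l:plug} and (\ref{e:chol}), $\widehat\Omega_n$
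is positive definite with probability tending to one, and
\[
\ch(\widehat\Omega_n^{-1})^\top(\widehat\theta_n-\theta_0)
=\ch(\bar U\bar V^{-1}\bar U)^\top\widehat\vartheta+o_P(1).
\]
Given $\cY_\infty$, the limit of this vector is standard normal. This holds
whatever the subsequence, so the full sequence converges. The last coordinate
of the vector is the studentised contrast for $y=(0,\dots,0,1)^\top$. A general
$y$ reduces to this case by an orthogonal change of parameters, which
preserves the conditions.
\end{proof}

\begin{remark}
Let $t_n(\bx)=\sum_{x\in\bx}z(x)$. The conditions of \citet[Theorem~3.8]{vLL}
imply \cond1--\cond4 with $a_n=0$, because $\Gamma_n\succeq U_n$. In this case
$\Delta_uS=(qz)(u)$, so $U_n/n$ and $V_n/n$ equal their matrices $\mathbf U$
and $\mathbf V$. Theorems~\ref{t:cons} and \ref{t:clt}(i) therefore contain
their central limit theorem and their existence result, Theorem~3.11.
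\end{remark}

\begin{remark}
The confidence intervals given by Theorem~\ref{t:clt}(ii) need only the single
pattern $X_n$ and the dummy points. They involve no tuning parameter, since
$a_n$ and $\ell_n$ do not enter the statistics. The matrix $V^X_\infty$ may be
singular. By (\ref{e:positive}), the dummy points prevent this from affecting
the studentisation.
\end{remark}

\section{Verification and sharpness of the information condition}
\label{s:models}

We first give a deterministic criterion for \cond4. We then consider a model
in which \cond4 depends on the phase.

\subsection{Pairwise and finite-range interactions}

Write $B(u,r)$ for the closed ball with centre $u$ and radius $r$. We need two
further conditions.

\begin{description}
\item[\cond6] The covariates split as $z_n(u,\bx)=(z^{1}(u),z_n^{2}(u,\bx))$,
and $\int z^1(z^1)^\top\rho\,du$ is positive definite. The kernel
$\phi_n(u,v)=\Delta_vz_n^2(u,\emptyset)$ satisfies
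$\iint\phi_n\phi_n^\top d\nu\,d\nu\succeq K^{-1}h_nI$.

\item[\cond7] Either (a) $\Delta_vz_n^2(u,\bx)=\phi_n(u,v)$ whenever
$v\notin\bx$; or (b) $z_n(u,\bx)=z_n(u,\bx\cap B(u,r_n))$ for all $u,\bx$,
where $\sup_u\nu(B(u,2r_n))\le K$.
\end{description}

For a pairwise model with one interaction parameter, the last part of \cond6
holds automatically with $a_n=|\phi_n|$.

\begin{theorem}\label{t:info}
Assume \cond1--\cond3 and \cond6--\cond7. If $h_n\to\infty$, then \cond4 holds
and $|\widehat\theta_n-\theta_0|=O_P(h_n^{-1/2})$. For arbitrary $h_n$,
condition \cond4 is equivalent to $\mu_n\to\infty$ in probability.
\end{theorem}

\begin{proof}
The last claim follows from the first by passing to subsequences along which
$h_n$ is bounded or diverges. So let $h=h_n\to\infty$. By
Theorem~\ref{t:cons}, it suffices to prove that $h/\mu_n=O_P(1)$. Fix
$\epsilon>0$ and put
\[
\Xi=\iint p(v)\,\Delta_uz(v)\,\Delta_uz(v)^\top\nu(du)\nu(dv).
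\]
Only the block $\Xi_{22}$ that corresponds to $z^2$ is non-zero.

Firstly, we show that there is a $c_\epsilon>0$ such that, for large $n$,
\begin{equation}\label{e:Xi}
\PP(\Xi_{22}\succeq c_\epsilon hI)\ge1-\epsilon .
\end{equation}
Let $\Psi(v)=\int(\phi\phi^\top)(u,v)\,\nu(du)$. Then $\tr\Psi\le K^2$,
$\int\tr\Psi\,d\nu\le h$ and $\int\Psi\,d\nu\succeq K^{-1}hI$. In case (a),
\[
\Xi_{22}\succeq c_\Lambda\int\Psi\,1\{N\le\Lambda\}\,d\nu,\qquad
\E\int\tr\Psi\,1\{N>\Lambda\}\,d\nu\le\Lambda_0h/\Lambda .
\]
Markov's inequality gives (\ref{e:Xi}) if $\Lambda$ is large. In case (b),
\[
\Xi_{22}\succeq c\int\Psi(v)\,1\{X^*\cap B(v,r_n)=\emptyset\}\,\nu(dv).
\]
The mean of this integral is at least $e^{-KK'}K^{-1}hI$. Its entries have
variance at most $K^3h$, because indicators at distance greater than $2r_n$ are
independent. Chebyshev's inequality gives (\ref{e:Xi}).

Secondly, fix $\kappa\in(0,1)$ and use Section~\ref{s:add} with
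$\ell=\kappa h$. Let $\Pi=\ell G^{-1}$ and
\[
j_n=\E\int(\Pi z(u))^\top\delta(\Delta_uz)\,\nu(du).
\]
We have $\int|\Pi z|^2d\nu\le\ell^2\tr(G^{-2}\Gamma)\le m\ell$. Hence
Lemma~\ref{l:class}(i) gives $|j_n|\le C_1\kappa^{1/2}h$, where $C_1$ does not
depend on $\kappa$. On the other hand, apply (\ref{e:ibp}) for each $u$ and use
$\Delta_vz(u)=\Delta_uz(v)$. This gives
\[
j_n=\E\tr(\Pi\,\Xi)+\E\iint p(v)\,\Delta_uz(v)^\top(\Delta_v\Pi)\,
z(u,X\cup\{v\})\,\nu(du)\nu(dv).
\]
Here $\Delta_v\Pi=\ell L^{-\top}[(I+Q_v)^\top(I+Q_v)-I]L^{-1}$. By
(\ref{e:add1}), the last integrand is at most
$\ell^{-1}\beta(v)a(u,v)(\zeta(u)+a(u,v))$ in modulus. Its expected integral is
therefore at most $\ell^{-1}\E\int\beta\,(A\zeta+N_2)\,d\nu\le C_\kappa$. Thus
\begin{equation}\label{e:trace}
\E\tr(\Pi\,\Xi)\le C_1\kappa^{1/2}h+C_\kappa .
\end{equation}

Thirdly, suppose that $\mu_n\le\kappa h$, and let $y=(y_1,y_2)$ be a unit
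eigenvector of $\Gamma$ for $\mu_n$. Then $\Pi\succeq yy^\top/2$, so
$\tr(\Pi\,\Xi)\ge y_2^\top\Xi_{22}y_2/2$. Since $\E\int|z|^2d\nu\le Cn$, we
have $\int|z|^2d\nu\le C_\epsilon^2n$ with probability at least $1-\epsilon$.
On this event, \cond6 and the triangle inequality in $L^2(\nu)$ give
\[
(\kappa h)^{1/2}\ge\Big(\int(y^\top z)^2d\nu\Big)^{1/2}
\ge n^{1/2}\big(c\,|y_1|-C_\epsilon|y_2|\big).
\]
As $h=O(n)$, this forces $|y_2|\ge c'_\epsilon>0$ for all sufficiently small
$\kappa$. Combining (\ref{e:Xi}), (\ref{e:trace}) and Markov's inequality, we
obtain
\[
\limsup_{n\to\infty}\PP(\mu_n\le\kappa h)
\le2\epsilon+\frac{2C_1\kappa^{1/2}}{c_\epsilon(c'_\epsilon)^2}.
\]
Let $\kappa\to0$ and then $\epsilon\to0$.
\end{proof}

In the next two results, \cond1 holds, $b$ and $\rho$ are bounded away from
zero and infinity, $z^1$ is bounded and as in \cond6, and $r_n\to0$. The
inhomogeneous Strauss process has
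\[
z_n^2(u,\bx)=\sum_{x\in\bx\setminus\{u\}}
\frac{1\{|u-x|\le r_n\}}{\max(1,nr_n^3)}
\]
and a non-positive interaction parameter. The denominator is the usual Kac
scaling, which only matters when points have many neighbours.

\begin{corollary}\label{c:strauss}
Consider the Strauss process. If $n^2r_n^3\to\infty$, then \cond2--\cond4 hold
for every parameter value, and
$|\widehat\theta_n-\theta_0|=O_P(n^{-1}r_n^{-3/2}+r_n^{3/2})$. Otherwise, no
estimator of the interaction parameter is consistent.
\end{corollary}

\begin{proof}
Conditions \cond2, \cond3, \cond6 and \cond7(a) hold with $a_n=\phi_n$, and
$h_n$ is of exact order $\min(n^2r_n^3,r_n^{-3})$. So Theorem~\ref{t:info}
gives the first claim.

Suppose that $n^2r_n^3$ is bounded along a subsequence, and fix the
coefficients of $z^1$. For interaction parameter zero, $X_n$ is a Poisson
process. Given that it has $k\le Cn$ points, no two of them are within
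distance $r_n$ with probability at least $(1-C'kr_n^3)^k$, for large $n$. The
event that there is no such pair thus has probability at least $c>0$. On this
event, the density of every Strauss law with respect to the Poisson law is at
least one. Any two of these laws are therefore at total variation distance at
most $1-c$, which excludes consistency.
\end{proof}

\begin{remark}
The area-interaction process has interaction statistic
$-r_n^{-3}\operatorname{vol}(\bigcup_{x\in\bx}B(x,r_n/2))$. If $nr_n^3=O(1)$,
it satisfies \cond2, \cond3, \cond6 and \cond7(b) with
$a_n(u,v)=1\{0<|u-v|\le r_n\}$. If also $n^2r_n^3\to\infty$, then
Theorem~\ref{t:clt} applies for every $\theta_0\in\R^m$.
\end{remark}

\subsection{A mean-field interaction}

Let $W\times T$ be the disjoint union of two sets of unit volume, and let
$n_j$ and $d_j$ count the data and the dummy points in the $j$-th set. Take
$b=\rho=1$, Poisson dummy points, and
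\[
t_n=(n_1+n_2,\ -n_1n_2/n)^\top,\qquad\theta_0=(\log\alpha,\gamma)^\top,
\quad\alpha,\gamma>0 .
\]
This is a mean-field version of the model of \citet{WR}. Conditions
\cond1--\cond3 and \cond5 hold with $a_n=1/n$, so $h_n$ is bounded.
\citet{Deb} exhibits a mixed normal limit in a bipartite Ising model. The
quartic law below is familiar from the Curie--Weiss model \citep{EN}.

\begin{theorem}\label{t:mf}
In this model, \cond4 holds if and only if $\alpha\gamma\ge e$. No estimator is
consistent throughout a non-empty open subset of $\{\alpha\gamma<e\}$. If
$\alpha\gamma=e$, then
\[
n^{1/4}(\widehat\gamma_n-\gamma)\xrightarrow{d}\frac{\gamma Z_1}{\sqrt2\,\Upsilon},
\]
where $Z_1$ is standard normal and $\Upsilon$ is independent of $Z_1$, with
density proportional to $\exp(-x^4/(24\gamma))$.
\end{theorem}

\begin{proof}
On the $j$-th set, $z=(1,-n_{3-j}/n)^\top$. Hence
$\det\Gamma=(n+n_1)(n+n_2)(n_1-n_2)^2/n^2$ and $2n\le\tr\Gamma=O_P(n)$. So
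$\mu_n$ is of exact order $(n_1-n_2)^2/n$ in probability.

Put $(x,y)=\gamma(n_1,n_2)/n$. The probability of $(n_1,n_2)$ is proportional
to $(n\alpha)^{n_1+n_2}e^{-\gamma n_1n_2/n}/(n_1!\,n_2!)$. By Stirling's
formula, this weight is at most $\exp(-n\mathcal I(x,y)/\gamma)$, where
\[
\mathcal I(x,y)=x\log\frac{x}{\alpha\gamma}-x+y\log\frac{y}{\alpha\gamma}-y+xy .
\]
Locally uniformly in $x,y>0$, it is asymptotic to
$\gamma(2\pi n)^{-1}(xy)^{-1/2}\exp(-n\mathcal I(x,y)/\gamma)$. The function
$\mathcal I$ grows superlinearly and has no minimum on the axes. So Laplace's
method applies around its minimisers.

The critical points solve $xe^y=ye^x=\alpha\gamma$, and the Hessian is
positive definite if $xy<1$ and indefinite if $xy>1$. Exactly one critical
point has $x=y$, and there $x-1$ has the sign of $\alpha\gamma-e$. The others
are $(se^{s},se^{-s})/\sinh s$ with $s\ne0$ and
$\log(\alpha\gamma)=\log(s/\sinh s)+s\coth s$. The right-hand side is even in
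$s$. On $(0,\infty)$ it has derivative $1/s-s/\sinh^2s>0$ and increases from
$1$ to $\infty$. So these points exist if and only if $\alpha\gamma>e$.

If $\alpha\gamma>e$, the minimisers are the two points with $x\ne y$. Then
$\mu_n$ is of order $n$, and \cond4 holds.

If $\alpha\gamma<e$, the minimiser is unique, symmetric and non-degenerate.
Then $n_j=n\bar x+O_P(n^{1/2})$, where $\bar xe^{\gamma\bar x}=\alpha$, and so
$\mu_n=O_P(1)$. Moreover, each pair $(n_1,n_2)$ with
$\max_j|n_j-n\bar x|\le n^{1/2}$ has probability at least $c/n$. A non-empty
open set contains two parameters with the same $\bar x$. Since the counts are
sufficient, the total variation distance between the two laws stays away from
one. This excludes consistency.

If $\alpha\gamma=e$, the unique minimiser is $(1,1)$. Write
$x=1+\sigma+\tau$ and $y=1+\sigma-\tau$. A Taylor expansion gives
\[
\mathcal I(x,y)-\mathcal I(1,1)=2(\sigma-\tau^2/4)^2+\tau^4/24+o(\sigma^2+\tau^4).
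\]
Hence $\sigma=O_P(n^{-1/2})$ and $n^{1/4}\tau\to\Upsilon$ in distribution. So
$\mu_n$ is of order $n^{1/2}$, and \cond4 holds. When $n_1\ne n_2$, the score
equations say that $p_{\widehat\theta_n}=n_j/(n_j+d_j)$ on the $j$-th set.
Solving them gives
\[
2\tau\,(\widehat\gamma_n/\gamma-1)=\log(x/y)-2\tau+\log(d_2/d_1)
=\log(d_2/d_1)+O_P(n^{-3/4}).
\]
Finally, $n^{1/2}\log(d_2/d_1)$ is independent of $X_n$ and converges in
distribution to $\sqrt2Z_1$.
\end{proof}

\begin{remark}
At $\alpha\gamma=e$, the rate is $n^{1/4}$ and the limit has no mean. The
root-$n$ normal limit of the Poisson case therefore fails for Gibbs processes
in general, and no deterministic rescaling of $\widehat\gamma_n$ restores
normality. The studentised limit of Theorem~\ref{t:clt}(ii) holds nevertheless.
\end{remark}

\section{Conclusion}\label{s:conclusion}

We extended the infill central limit theorem for logistic regression
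estimators from Poisson to Gibbs point processes and obtained confidence
intervals from a single pattern. The result covers shrinking as well as
macroscopic interaction ranges, phase coexistence and critical points.
Corollary~\ref{c:strauss} and Theorem~\ref{t:mf} give two families in which its
information condition is necessary for consistent estimation by any method.

Our consistency statement is in probability, since the Gibbs processes $X_n$
are not coupled across $n$. Superpositions of non-Poisson processes, which
\citet{vLL} also treat, form a different model that we did not consider. Hard
cores, models that are not locally stable, and mixtures of interaction scales
for which $h_n/\mu_n$ is unbounded are not covered and would be worth studying.

\end{document}
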